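# Limits of Vibrational Stabilization of Cluster Synchronization When Inter-Cluster Edges Also Vibrate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control stabilizes cluster synchronization by adding zero-mean oscillations to the coupling weights. Existing designs vibrate only edges inside clusters. We ask what is gained when edges between clusters also vibrate, with unrestricted amplitudes and without destroying the invariance of the synchronization manifold. We consider connected bidirectional Kuramoto networks with at least two clusters, each connected and of size at least two, and we measure decay rates uniformly in the inter-cluster phases.

If the natural frequencies are not all equal, we determine the optimal rate. It is either the mean nonzero Laplacian eigenvalue of the clusters or infinite, so every such network can be stabilized. For undirected networks with symmetric vibrations, it is finite exactly when all pairs of adjacent clusters have the same harmonic mean of sizes.

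If the frequencies are all equal, a smaller bound holds, given by a maximum cut of the cluster graph. This bound is sharp when that graph is bipartite or when opposite directions can vibrate independently. When all invariance-preserving vibrations are allowed, deciding stabilizability is then coNP-complete.

## I. Introduction

A network of oscillators is cluster synchronized when its nodes split into groups, each of which shares one phase. When such a pattern is unstable and the phases cannot be measured, one may try to restore it with prescribed oscillations of the coupling weights. Qin, Nobili, Bassett, and Pasqualetti [1] developed this approach for Kuramoto networks. They gave a balance condition under which vibrations preserve the pattern, and then specialized to vibrations inside clusters. For these they obtained a sufficient condition for stability. They also asked for tighter conditions and for the range of robustness that vibrations can realize.

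We study the best decay rate under the balance condition itself. Intra-cluster vibrations leave the motion on the synchronization manifold unchanged, so one sufficiently unstable phase-locked state can defeat all of them. Inter-cluster vibrations can change that motion, and the limits that remain depend on the cluster sizes and on cuts of the cluster graph.

**Related work.** The closest results are [1] and its precursor [2], which give sufficient conditions for intra-cluster vibrations. Without control, stability is known for weak inter-cluster coupling or large frequency differences [3], [4]. Vibrational control of linear systems and networks is studied in [5], [6], and the role of the trace goes back to Meerkov [5]. Time-varying networks that outperform static ones at full synchronization appear in [7].

Our proofs use three established ideas:

- Rotations equalize decay rates [8], [9].
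- A control system can be enlarged by convex combinations, conjugations, and Lie brackets [10], also for a continuum of initial states [11].
- Sinusoidal coupling generates Möbius transformations [12].

We prove the versions that we need.

**Paper contributions.** We work under Assumption 1, with the classes of vibrations in Definition 1 and no bound on amplitudes. First, for networks with unequal frequencies, we find the optimal rate for every such class (Theorem 1). It depends on an *effective size* attached to the connections between two clusters. Second, for equal frequencies, we prove a maximum-cut bound and show that it is sharp in the two cases named in the abstract (Theorem 2). Finally, we give a four-node network that no intra-cluster vibration stabilizes, but for which one inter-cluster sinusoid is optimal.

**Notation.** The $r$-torus is $\mathbb T^r$, with its flat distance. The standard basis vectors are $e_i$, the imaginary unit is $\mathrm i$, and $\partial_f$ is the derivative along a vector field $f$. Matrix norms are spectral norms unless stated otherwise.

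## II. Problem Formulation

### A. Kuramoto-Oscillator Networks

Consider
$$
\dot\theta_i=\omega_i+\sum_{j=1}^n\big(w_{ij}+v_{ij}(t)\big)\sin(\theta_j-\theta_i),\tag{1}
$$
where $W=[w_{ij}]$ is nonnegative with zero diagonal and $V(t)=[v_{ij}(t)]$ is the control. Fix a partition into clusters $\mathcal P_1,\dots,\mathcal P_r$ of sizes $n_1,\dots,n_r$. The cluster synchronization manifold is
$$
\mathcal M=\{\theta\in\mathbb T^n:\theta_i=\theta_j\text{ whenever }i,j\text{ lie in the same cluster}\}.
$$

For a matrix $U=[u_{ij}]$, let $U_{k\ell}$ be the block with rows in $\mathcal P_k$ and columns in $\mathcal P_\ell$. We call $U$ *balanced* if $u_{ij}=0$ whenever $w_{ij}=0$ and, for $k\ne\ell$, all rows of $U_{k\ell}$ have the same sum $q_{k\ell}(U)$.

**Assumption 1.** The network is connected and bidirectional, meaning that $w_{ij}>0$ if and only if $w_{ji}>0$. There are $r\ge2$ clusters, each inducing a connected subgraph with $n_k\ge2$. The matrix $W$ is balanced, and the natural frequencies are constant on each cluster.

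This assumption is in force throughout. From now on, $\omega\in\mathbb R^r$ lists the cluster frequencies. The network is *detuned* if they are not all equal. We write
$$
q_{k\ell}=q_{k\ell}(W),\quad d_k=n_k-1,\quad d=n-r,\quad \tau(U)=\sum_k\sum_{i,j\in\mathcal P_k}u_{ij},\quad \tau=\tau(W).
$$
Then $\tau/d>0$ is the mean of the $d$ nonzero eigenvalues of the intra-cluster Laplacians. Clusters $k$ and $\ell$ are *adjacent* if $q_{k\ell}>0$, or equivalently $q_{\ell k}>0$. This defines the connected *cluster graph*.

### B. Vibrational Control

Equality of the row sums is necessary for the vector field (1) to be tangent to $\mathcal M$, because the sines of the phase differences between one cluster and the others are linearly independent. We therefore use balanced vibrations, possibly with further actuator constraints. For $k\neq\ell$, let $U^{k\ell}$ be obtained from $U$ by erasing all blocks except $U_{k\ell}$ and $U_{\ell k}$.

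**Definition 1 (Vibration class).** A *class* is a linear space $\mathcal U$ of balanced matrices such that:

- **(C1)** $W\in\mathcal U$, and $U^{k\ell}\in\mathcal U$ whenever $U\in\mathcal U$ and $k\ne\ell$;
- **(C2)** $e_ie_j^\top+e_je_i^\top\in\mathcal U$ for every intra-cluster edge $(i,j)$;
- **(C3)** for every ordered pair $(k,\ell)$ of adjacent clusters, some $U\in\mathcal U$ has a block $U_{k\ell}$ whose rows are not all equal.

The class is *free* if $(q_{k\ell}(U),q_{\ell k}(U))$ takes every value in $\mathbb R^2$ for each adjacent pair.

Three examples are of particular interest.

- $\mathcal U_{\rm all}$ contains all balanced matrices. It is free.
- $\mathcal U_{\rm sym}$ contains all symmetric balanced matrices. It is a class when $W$ is symmetric.
- $\mathcal U_{\rm gain}$ allows arbitrary intra-cluster vibrations, but requires each $U^{k\ell}$ to be a multiple of $W^{k\ell}$. It is a class when no nonzero inter-cluster block of $W$ has all rows equal.

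To check (C3) for the first two, take $U=W$ unless all rows of $W_{k\ell}$ are equal. In that case all entries of $W_{k\ell}$ are positive, since every node of $\mathcal P_\ell$ has a neighbor in $\mathcal P_k$. One can then take $U_{k\ell}=U_{\ell k}^\top=xy^\top$, with $x$ and $y$ nonzero vectors of zero sum.

**Definition 2 (Optimal rate).** A *vibration* is a bounded measurable function $V:[0,\infty)\to\mathcal U$ with $t^{-1}\int_0^tV\to0$. It *achieves the rate* $\rho>0$ if there are $C,\delta_0>0$ such that
$$
\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-\rho t}\operatorname{dist}(\theta(0),\mathcal M),\qquad t\ge0,
$$
whenever $\operatorname{dist}(\theta(0),\mathcal M)<\delta_0$. The supremum of the achievable rates is $\rho^*(\mathcal U)$. We set $\rho^*(\mathcal U)=0$ if there are none.

As in [1], stability is uniform along $\mathcal M$, and the instantaneous weights may be negative. A vibration is *trigonometric* if it is a periodic trigonometric polynomial with zero mean. Such signals have the general form in [1, Sec. II-B], with finitely many harmonics.

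**Objective:** Determine $\rho^*(\mathcal U)$.

## III. Preliminary

### A. Transverse Dynamics

Write $U(t)=W+V(t)$. On $\mathcal M$, the cluster phases $\psi\in\mathbb T^r$ satisfy
$$
\dot\psi=\omega+f_U(\psi),\qquad f_U(\psi)_k=\sum_{\ell\ne k}q_{k\ell}(U)\sin(\psi_\ell-\psi_k).\tag{2}
$$
Let $E_k$ be the space of zero-sum vectors on $\mathcal P_k$, with orthogonal projection $\Pi_k$. The normal space of $\mathcal M$ is $E=\bigoplus_kE_k$, of dimension $d$. The linearization of (1) preserves the tangent space of $\mathcal M$, so its normal component obeys $\dot x=A_U(\psi)x$, where
$$
(A_Ux)_k=-L_k(U)x_k+\sum_{\ell\ne k}\cos(\psi_\ell-\psi_k)\big(\tilde U_{k\ell}x_\ell-q_{k\ell}(U)x_k\big).\tag{3}
$$
Here $L_k(U)$ is the Laplacian of $U_{kk}$ compressed to $E_k$, and $\tilde U_{k\ell}=\Pi_kU_{k\ell}|_{E_\ell}$. The map $\tilde U_{k\ell}$ vanishes exactly when all rows of $U_{k\ell}$ are equal.

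Let $\Phi(t,\psi)$ be the transition matrix of (3) along the solution of (2) that starts at $\psi$. Liouville's formula gives
$$
\log\det\Phi(t,\psi)=\int_0^th_{U(s)}(\psi(s))\,ds,\qquad
h_U(\psi)=-\tau(U)-\sum_{k\ne\ell}d_kq_{k\ell}(U)\cos(\psi_\ell-\psi_k).\tag{4}
$$
Sums over $k\ne\ell$ run over ordered pairs.

**Lemma 1 (Linearization).** Let $\rho>0$.

1. If $V$ achieves the rate $\rho$, then $\|\Phi(t,\psi)\|\le Ce^{-\rho t}$ for all $t\geq 0$ and all $\psi$.
2. If $V$ is $T$-periodic and $\max_\psi\|\Phi(T,\psi)\|<e^{-\rho T}$, then $V$ achieves the rate $\rho$.

### B. Realizable Dynamics

We use two control systems. The *transverse system* consists of (2) and (3). The *volume system* consists of (2) and the scalar equation $\dot x=h_U(\psi)x$. The following definitions apply separately to each.

A *field* $Z=(f,A)$ is an equation $\dot\psi=f(\psi)$, $\dot x=A(\psi)x$ with smooth coefficients. Its flow $e^{sZ}$ consists of maps $(\psi,x)\mapsto(g(\psi),\Phi(\psi)x)$. Convergence of such maps means uniform convergence of $g$ and $\Phi$. The Lie bracket is
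$$
[(f,A),(f',A')]=\big(\partial_ff'-\partial_{f'}f,\ \partial_fA'-\partial_{f'}A+A'A-AA'\big).\tag{5}
$$
Both systems have the form $\Omega+G_U$, where $\Omega=(\omega,0)$ and $G_U$ is $(f_U,A_U)$ or $(f_U,h_U)$. Note that $G_U$ is linear in $U$.

A *step input* is a piecewise constant function $U:[0,T]\to\mathcal U$. To keep track of the zero-mean constraint, we record its time-$T$ map together with the *label* $(\int_0^TU,\,T)$. Let $\mathcal R$ be the closure of the set of these records, and define
$$
\mathcal C=\{(Z,\lambda):(e^{sZ},s\lambda)\in\mathcal R\text{ for all }s\ge0\}.
$$
Let $\mathfrak g$ consist of the fields $Z$ for which both $(Z,\lambda)$ and $(-Z,-\lambda)$ lie in $\mathcal C$ for some $\lambda$. Let $\mathfrak g_0\subseteq\mathfrak g$ consist of those for which one can take $\lambda=0$. Thus flows of fields in $\mathfrak g_0$ can be approximated in negligible time and with a negligible input integral.

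**Lemma 2 (Realizable fields).** For either system:

1. $\mathcal C$ is a convex cone, closed under convergence of labels and uniform convergence of coefficients to those of a field. For $U\in\mathcal U$, we have $(\Omega+G_U,(U,1))\in\mathcal C$ and $G_U\in\mathfrak g$.
2. If $Z\in\mathfrak g$ and $(Z',\lambda')\in\mathcal C$, then $((e^{sZ})_*Z',\lambda')\in\mathcal C$ for all real $s$, where the star denotes the pushforward.
3. $\mathfrak g$ and $\mathfrak g_0$ are linear spaces, and $[\mathfrak g,\mathfrak g]\subseteq\mathfrak g_0$.
4. Every element of $\mathcal R$ with label $(TW,T)$, $T>0$, is a limit of records of step inputs with mean exactly $W$. It is also a limit of one-period records of inputs $W+V$ with $V$ trigonometric.

## IV. Optimal Rates: General Results

**Definition 3 (Effective size).** A *channel* between clusters $k$ and $\ell$ is a matrix $U=U^{k\ell}\in\mathcal U$ with $a=q_{k\ell}(U)>0$ and $b=q_{\ell k}(U)>0$. Its *effective size* is
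$$
\nu(U)=\frac{n_ka+n_\ell b}{a+b}.
$$
The class $\mathcal U$ is *matched* if all its channels have the same effective size.

Every adjacent pair has at least one channel, namely $W^{k\ell}$.

**Theorem 1 (Detuned networks).** Let the network satisfy Assumption 1 and be detuned. For every class $\mathcal U$,
$$
\rho^*(\mathcal U)=\begin{cases}\dfrac{\tau}{n-r},&\text{if }\mathcal U\text{ is matched},\\[2mm]+\infty,&\text{otherwise}.\end{cases}
$$
Every rate in $(0,\rho^*(\mathcal U))$ is achieved by trigonometric vibrations of arbitrarily short period.

In particular, an arbitrarily small frequency difference between two clusters makes the whole pattern stabilizable, however strong the inter-cluster coupling is.

For $\mathcal U_{\rm all}$, the ratio $a/b$ is arbitrary. For $\mathcal U_{\rm sym}$, symmetry gives $n_ka=n_\ell b$, so the effective size is the harmonic mean of $n_k$ and $n_\ell$. This yields the following criteria.

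**Corollary 1.** In a detuned network, for each of the following spaces that is a class, the optimal rate is finite exactly under the stated condition.

| Class | Condition for a finite optimal rate |
|---|---|
| $\mathcal U_{\rm all}$ | all clusters have the same size |
| $\mathcal U_{\rm sym}$ | $1/n_k+1/n_\ell$ is the same for all adjacent pairs |
| $\mathcal U_{\rm gain}$ | $(n_kq_{k\ell}+n_\ell q_{\ell k})/(q_{k\ell}+q_{\ell k})$ is the same for all adjacent pairs |

The finite limit comes from conservation of volume on $\mathcal M$. In a matched class, inter-cluster couplings change transverse volume by a fixed power of the factor by which they change volume along $\mathcal M$. Since $\mathcal M$ is compact, they cannot contract it everywhere.

Equal frequencies create a stronger obstruction. Define
$$
\rho_{\rm cut}=\frac1{n-r}\min_{\sigma\in\{-1,1\}^r}\Big(\tau+\sum_{k\ne\ell}d_kq_{k\ell}\sigma_k\sigma_\ell\Big).\tag{6}
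$$
The minimizers are the maximum cuts of the cluster graph with weights $d_kq_{k\ell}+d_\ell q_{\ell k}$. The sum in (6) has mean zero over $\sigma$ and is positive when all signs agree. Hence $\rho_{\rm cut}<\tau/(n-r)$.

**Theorem 2 (Equal frequencies).** Let the network satisfy Assumption 1 and have all natural frequencies equal. For every class $\mathcal U$,
$$
\rho^*(\mathcal U)\le\max\{0,\rho_{\rm cut}\}.
$$
Equality holds if the cluster graph is bipartite or if $\mathcal U$ is free. In these cases, trigonometric vibrations achieve every positive rate below $\rho_{\rm cut}$.

**Corollary 2.** For networks satisfying Assumption 1 with rational weights and equal frequencies, deciding whether some vibration in $\mathcal U_{\rm all}$ exponentially stabilizes $\mathcal M$ is coNP-complete. This remains true when $W$ is symmetric and every cluster has two nodes.

## V. Approaching the Limits by Vibrational Control

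The design has two stages. We first contract transverse volume at every initial phase, and then spread that contraction evenly over the transverse directions. A step input of duration $T>0$ *contracts volume at rate* $\rho$ if
$$
\max_\psi\det\Phi(T,\psi)<e^{-d\rho T}.
$$

### A. From Volume Contraction to Stability

**Lemma 3 (Equalization).** Suppose a step input with mean $W$ and duration $T$ contracts volume at rate $\rho>0$. Then $\rho$ is achieved by trigonometric vibrations with periods arbitrarily close to $T$.

The proof generates rotations between the transverse spaces of adjacent clusters. Their speeds depend on the unmeasured phase difference $\phi$. We obtain both speeds $\cos\phi$ and $\sin^2\phi$, which have no common zero.

### B. Design of Volume Contraction

**Lemma 4 (Detuned networks).** Suppose the network is detuned, and either $\rho<\tau/d$ or $\mathcal U$ is not matched. Then there are arbitrarily short step inputs with mean $W$ that contract volume at rate $\rho$.

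Vibrating one channel amplifies the frequency difference across it, and this effect can be passed along the cluster graph. It allows us to cancel all inter-cluster couplings in the volume system. If two neighboring channels have different effective sizes, an iterated bracket then produces contraction that is independent of the phases.

**Lemma 5 (Equal frequencies).** Suppose all frequencies are equal, and either the cluster graph is bipartite or $\mathcal U$ is free. For every $\rho<\rho_{\rm cut}$, some step input with mean $W$ contracts volume at rate $\rho$.

For a free class, the proof makes the cluster dynamics acyclic while almost preserving $h_W$. In all recurrent states of the new dynamics, any two clusters are in phase or in antiphase.

## VI. Examples

**Example 1 (One sinusoid is optimal).** Take an undirected network with clusters $\{1,2\}$ and $\{3,4\}$. Edges $12$ and $34$ have weight $w$, and edges $13$ and $24$ have weight $1$. Let $\phi=\psi_2-\psi_1$ and $\delta=\omega_2-\omega_1$. By Theorems 1 and 2, the optimal rate in every class is $2w$ if $\delta\ne0$, and $\max\{0,2w-1\}$ if $\delta=0$.

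Suppose $0<|\delta|<2$. With only intra-cluster vibrations, $\dot\phi=\delta-2\sin\phi$ has an equilibrium with $\cos\phi<0$. The time average of $h_U$ there is $\sqrt{4-\delta^2}-4w$. By Lemma 1, no such vibration exponentially stabilizes $\mathcal M$ when $4w\le\sqrt{4-\delta^2}$.

Instead, give both inter-cluster edges the weight $Q(t)=1+\frac a\varepsilon\sin(t/\varepsilon)$. For the linearized differences $x_1=\theta_1-\theta_2$ and $x_2=\theta_3-\theta_4$,
$$
\tfrac d{dt}(x_1+x_2)=-2w(x_1+x_2),\qquad \tfrac d{dt}(x_1-x_2)=-(2w+2Q\cos\phi)(x_1-x_2).
$$
The phase equation $\dot\phi=\delta-2Q\sin\phi$ is the angular part of
$$
\dot z=\begin{bmatrix}Q&-\delta/2\\ \delta/2&-Q\end{bmatrix}z,\qquad z=\|z\|\begin{bmatrix}\cos(\phi/2)\\ \sin(\phi/2)\end{bmatrix},
$$
and $\frac d{dt}\log\|z\|=Q\cos\phi$. Thus $x_1-x_2$ is multiplied by $e^{-2wt}\|z(0)\|^2/\|z(t)\|^2$.

Substitute $z=\operatorname{diag}(e^p,e^{-p})\zeta$ with $p=-a\cos(t/\varepsilon)$. The new coefficient matrix is traceless and bounded uniformly in $\varepsilon$. Its mean has determinant $\Delta=\delta^2I_0(2a)^2/4-1$, where $I_0$ is the modified Bessel function. By the Peano–Baker series, the monodromy over $T=2\pi\varepsilon$ has trace $2-T^2\Delta+O(T^3)$. Its determinant is $1$.

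If $|\delta|I_0(2a)>2$ and $\varepsilon$ is small, the monodromy is therefore elliptic. Hence $\|\Phi(t,\psi)\|\le Ce^{-2wt}$. Lemma 1, applied to a large multiple of the period, gives every rate below $2w$. For $w=1/4$ and $\delta=a=1$, all intra-cluster vibrations fail, while this sinusoid is optimal.

**Example 2 (The order of the clusters matters).** Arrange three complete clusters in a chain, with all-to-all connections between consecutive clusters. Take unit weights, frequencies that are not all equal, and symmetric vibrations. For sizes $(2,3,2)$, both effective sizes are $12/5$, and the optimal rate is $5/2$. For sizes $(2,2,3)$, they are $2$ and $12/5$, and every rate is achievable. By comparison, intra-cluster vibrations cannot improve the robustness measure of a uniformly weighted complete cluster [2, Lemma 2].

**Example 3 (The network of [1]).** The network in [1, Sec. VI] has two detuned clusters of four nodes. The Jacobians given there have traces $-0.85$ and $-8$. Its optimal rate over all balanced vibrations is therefore $8.85/6=1.475$.

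## VII. Discussion

Under Assumption 1, Theorems 1 and 2 determine the best uniform decay rate over all balanced vibrations, for every choice of cluster frequencies. For detuned networks, they also determine it under the actuator constraints of Definition 1.

Two questions remain open. For equal frequencies, we have not shown that (6) is sharp when the cluster graph is not bipartite and the class is not free. In addition, our general constructions give no useful bounds on amplitudes or on the number of harmonics. It would be interesting to know when signals as simple as that of Example 1 suffice.

## Appendix

### A. Proof of Lemma 1

Every point near $\mathcal M$ is a point of $\mathcal M$, with cluster phases $\psi$, plus a vector $x\in E$. Its distance from $\mathcal M$ is $\|x\|$. For fixed $t$, the time-$t$ map is smooth and preserves $\mathcal M$, so
$$
\operatorname{dist}(\theta(t),\mathcal M)=\|\Phi(t,\psi)x\|+O(\|x\|^2)
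$$
uniformly in $\psi$. Scaling $x$ to zero proves part 1.

In part 2, each period multiplies a sufficiently small distance by at most $e^{-\rho T}$. Within a period, Grönwall's inequality bounds the growth by a constant factor. ∎

### B. Proof of Lemma 2

Concatenating inputs composes their maps and adds their labels. These operations are continuous, so $\mathcal R$ is closed under them.

*Part 1.* Closure under positive scaling is immediate. Closure under addition follows from the product formula
$$
e^{s(Z+Z')}=\lim_{j\to\infty}\big(e^{sZ/j}e^{sZ'/j}\big)^j.
$$
Closure under limits follows from Grönwall's inequality. Constant inputs give $(\Omega+G_U,(U,1))\in\mathcal C$. Replace $U$ by $\pm U/\epsilon$, multiply by $\epsilon$, and let $\epsilon\downarrow0$. This gives $\pm(G_U,(U,0))\in\mathcal C$.

*Part 2.* The flow of $(e^{sZ})_*Z'$ is $e^{sZ}e^{tZ'}e^{-sZ}$, and the labels of the outer factors cancel.

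*Part 3.* Linearity follows from part 1. For $Z,Z'\in\mathfrak g$, parts 1 and 2 give $s^{-1}\big((e^{sZ})_*Z'-Z'\big)\in\mathfrak g_0$. This field tends to $-[Z,Z']$ as $s\to0$.

*Part 4.* Take approximating step inputs $U_j$ of durations $T_j\to T$. Append a constant piece of duration $\epsilon_j\downarrow0$ with integral
$$
M_j=(T_j+\epsilon_j)W-\int_0^{T_j}U_j.
$$
The mean is now exactly $W$. Since $M_j\to0$, the appended map $\exp(\epsilon_j\Omega+G_{M_j})$ tends to the identity.

For a fixed step input $U$ with mean $W$, the Fejér means of $U-W$ are $\mathcal U$-valued, have zero mean, and converge in $L^1$. The corresponding maps converge by Grönwall's inequality. ∎

### C. Proof of Lemma 3

We work in the transverse system and write $A$ for the field $(0,A)$. Maps between the spaces $E_k$ are extended by zero to $E$. By Lemma 2, $\mathfrak g$ is a Lie algebra.

*Step 1: every constant operator on $E_k$ lies in $\mathfrak g$.* By (C2), $yy^\top\in\mathfrak g$ for $y=e_i-e_j$ and every intra-cluster edge $(i,j)$. If $y'=e_j-e_p$ with $i,j,p$ distinct, then
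$$
(y+y')(y+y')^\top=y'y'^\top-\tfrac12\big[yy^\top,[yy^\top,y'y'^\top]\big].
$$
Since the cluster is connected, $(e_i-e_p)(e_i-e_p)^\top\in\mathfrak g$ for all $i,p\in\mathcal P_k$. These matrices span the symmetric operators on $E_k$, and their commutators span the skew-symmetric ones.

*Step 2: rotations between clusters.* Fix adjacent clusters $k,\ell$, and put $\phi=\psi_\ell-\psi_k$ and $z=\cos\phi$. For $U=U^{k\ell}\in\mathcal U$, bracketing $G_U$ once and twice with $\Pi_k$ gives
$$
z(\tilde U_{\ell k}-\tilde U_{k\ell})\in\mathfrak g,\qquad z(\tilde U_{\ell k}+\tilde U_{k\ell})\in\mathfrak g.
$$
Thus $z\tilde U_{k\ell}\in\mathfrak g$, and (C3) lets us choose $\tilde U_{k\ell}\ne0$. Brackets with the operators of Step 1 multiply this map on either side by arbitrary operators. Hence $zM\in\mathfrak g$ for every $M:E_\ell\to E_k$. The same holds with $k$ and $\ell$ exchanged.

Subtracting the off-diagonal terms from $G_{W^{k\ell}}$ now shows that
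$$
Z=\big((ae_k-be_\ell)\sin\phi,\ -z(a\Pi_k+b\Pi_\ell)\big)\in\mathfrak g,\qquad a=q_{k\ell},\quad b=q_{\ell k}.
$$
Fix $M=xy^\top$ with unit vectors $x\in E_k$ and $y\in E_\ell$. Let $\mathcal F_+$ be the space of polynomials $p$ with $p(z)M\in\mathfrak g$, and define $\mathcal F_-$ using $M^\top$. Both contain $z$. Computing $[Z,zM]$ and $[Z,zM^\top]$ from (5) gives
$$
p_\pm=(a+b)(1-z^2)\pm(a-b)z^2\in\mathcal F_\pm.
$$
Also $[[M,M^\top],M]=2M$. Therefore $\mathcal F_+\mathcal F_-\mathcal F_+\subseteq\mathcal F_+$, and likewise with the signs exchanged.

We claim that $1-z^2\in\mathcal F_+\cap\mathcal F_-$. This is immediate if $a=b$. Otherwise, both spaces contain $z^2p_+$ and $z^2p_-$, hence $z^4$ and $z^2$. The claim then follows from the formula for $p_\pm$. Consequently,
$$
\cos\phi\,(M-M^\top)\in\mathfrak g,\qquad \sin^2\phi\,(M-M^\top)\in\mathfrak g.\tag{7}
$$

Let $R_1,\dots,R_J$ be the fields (7), taken over all adjacent pairs and over $x,y$ in fixed orthonormal bases of the spaces $E_k$. The two coefficients in (7) never vanish together, and the cluster graph is connected. So, at every $\psi$, the matrices $R_j(\psi)$ generate all skew-symmetric operators on $E$ as a Lie algebra. A symmetric operator that commutes with all of them is therefore scalar.

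*Step 3: equalization.* For $((f,A),\lambda)\in\mathcal C$, average the pushforwards of $(f,A)$ by the $2J$ maps $e^{\pm sR_j}$. By Lemma 2, the result lies in $\mathcal C$ with the same label. An orthogonal change of variables $O(\psi)$ sends $(f,A)$ to
$$
\big(f,\ OAO^\top+(\partial_fO)O^\top\big),
$$
and the last term is skew-symmetric. Thus the average preserves $f$ and $\operatorname{tr}A$. On the traceless symmetric part of $A(\psi)$, it acts by
$$
\mathrm{Id}-\frac{s^2}{2J}\sum_jK_j^*K_j+O(s^4),\qquad K_jS=R_j(\psi)S-SR_j(\psi).
$$
Adjoints refer to the Frobenius inner product. By Step 2 and compactness, $\sum_jK_j^*K_j$ is uniformly positive definite on traceless symmetric matrices. For small fixed $s$, the displayed operator is thus a strict contraction, uniformly in $\psi$.

Iterating, we obtain for every $\eta>0$ an element $((f,A'),\lambda)\in\mathcal C$ with
$$
\tfrac12(A'+A'^\top)\preceq\big(\operatorname{tr}A/d+\eta\big)I.
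$$
Make this replacement on each constant piece of the given step input, and compose the flows. The phase trajectories are unchanged. We obtain an element of $\mathcal R$ with label $(TW,T)$ whose matrix $\Phi'$ satisfies
$$
\log\|\Phi'(\psi)\|\le\tfrac1d\log\det\Phi(T,\psi)+\eta T.
$$
For small $\eta$, the maximum of the right side is less than $-\rho T$. Lemma 2(4) and Lemma 1(2) complete the proof. ∎

### D. Proof of Lemma 4

We work in the volume system. For a channel $U$ between $k$ and $\ell$, with row sums $a,b$ and effective size $\nu$, put
$$
m=e_\ell-e_k,\quad \xi=be_\ell-ae_k,\quad \alpha=m\cdot\xi=a+b,\quad c=(\nu-1)\alpha,\quad \phi=m\cdot\psi.
$$
Define
$$
Y=(\xi\sin\phi,\ c\cos\phi),\qquad X=(\xi\cos\phi,\ -c\sin\phi),\qquad D_p=(p,0)\quad(p\in\mathbb R^r).
$$
Then $Y=-G_U\in\mathfrak g$, and (5) gives
$$
[D_p,Y]=(m\cdot p)X,\qquad [D_p,X]=-(m\cdot p)Y,\qquad [Y,X]=-\alpha D_\xi.\tag{8}
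$$
In particular,
$$
[Y,[Y,D_p]]=\alpha(m\cdot p)D_\xi.\tag{9}
$$
Call two channels *neighbors* if they share at least one cluster. For neighbors indexed by $1$ and $2$, both $m_2\cdot\xi_1$ and $m_1\cdot\xi_2$ are nonzero. Any two channels are joined by a chain of neighbors.

*Step 1: amplifying the detuning.* Choose a channel with $m\cdot\omega\ne0$. By (8), the span of $\Omega=D_\omega$, $D_\xi$, and $X$ is invariant under bracketing with $Y$. Summing the exponential series with (9) yields
$$
\tfrac12\big((e^{sY})_*\Omega+(e^{-sY})_*\Omega\big)=\Omega+\frac{\cosh(\alpha s)-1}{\alpha}(m\cdot\omega)D_\xi.
$$
This field lies in $\mathcal C$ with label $(0,1)$. Divide by $(\cosh(\alpha s)-1)/\alpha$ and let $s\to\infty$. We obtain $((m\cdot\omega)D_\xi,0)\in\mathcal C$.

A translation flow on a torus returns arbitrarily close to the identity at arbitrarily large times. Its backward maps are therefore limits of its forward maps. Hence $D_\xi\in\mathfrak g_0$.

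*Step 2: cancelling the couplings.* By (9) and Lemma 2(3), the property $D_\xi\in\mathfrak g_0$ passes from a channel to its neighbors. It therefore holds for every channel. Taking $p=\xi$ in (8) then gives $X,Y\in\mathfrak g_0$ for every channel. Since
$$
\Omega+G_W=(\omega,-\tau)+\sum_{k<\ell}G_{W^{k\ell}},
$$
we may subtract the sum without changing the label:
$$
\big((\omega,-\tau),(W,1)\big)\in\mathcal C.\tag{10}
$$
The time-$T$ map of this field multiplies volume by $e^{-\tau T}$. Lemma 2(4), for any $T>0$, proves the claim when $\rho<\tau/d$.

*Step 3: unmatched classes.* There are neighboring channels with $\nu_1\ne\nu_2$. We show that the field $(0,1)$ belongs to $\mathfrak g_0$.

For $m\in\mathbb Z^r$, $\xi\in\mathbb R^r$, and $c\in\mathbb R$, introduce the complex field
$$
\langle m,\xi,c\rangle=e^{\mathrm i\,m\cdot\psi}(\xi,\mathrm ic).
$$
For a channel, $X\pm\mathrm iY=\langle\pm m,\xi,\pm c\rangle$. Formula (5) becomes
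$$
[\langle m,\xi,c\rangle,\langle m',\xi',c'\rangle]
=\mathrm i\big\langle m+m',\ (m'\cdot\xi)\xi'-(m\cdot\xi')\xi,\ (m'\cdot\xi)c'-(m\cdot\xi')c\big\rangle.\tag{11}
$$

The invertible map $\Theta(f,h)=(f,\,h-(\nu_1-1)\operatorname{div}f)$ preserves brackets, because
$$
\operatorname{div}[f,f']=\partial_f\operatorname{div}f'-\partial_{f'}\operatorname{div}f.
$$
It also fixes $(0,1)$. The complexification of the Lie algebra $\Theta\mathfrak g_0$ contains
$$
B_1^\pm=\langle\pm m_1,\xi_1,0\rangle,\qquad B_2^\pm=\langle\pm m_2,\xi_2,\pm\hat c\rangle,\qquad \hat c=(\nu_2-\nu_1)\alpha_2\ne0.
$$
Put $\beta=m_2\cdot\xi_1\ne0$ and $\gamma=m_1\cdot\xi_2\ne0$. Three applications of (11) give, for some real vectors $\xi',\xi''$,
$$
\begin{aligned}
[B_1^+,B_2^+]&=\mathrm i\langle m_1+m_2,\ \beta\xi_2-\gamma\xi_1,\ \beta\hat c\rangle,\\
[[B_1^+,B_2^+],B_2^-]&=\langle m_1,\ \xi',\ 2\beta\gamma\hat c\rangle,\\
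[[[B_1^+,B_2^+],B_2^-],B_1^-]&=(\mathrm i\xi'',\ 2\alpha_1\beta\gamma\hat c).
\end{aligned}
$$
The second line uses $(\beta\alpha_2-\beta\gamma)\hat c-(\gamma+\alpha_2)\beta\hat c=-2\beta\gamma\hat c$.

The real part of the last field is a nonzero multiple of $(0,1)$. Hence $(0,1)\in\mathfrak g_0$, and $\tau$ in (10) can be replaced by any real number. Lemma 2(4) now proves the claim for every $\rho$. ∎

### E. Proof of Lemma 5

In a rotating frame, we may take $\omega=0$. Call $\psi$ *polarized* if all its phase differences are multiples of $\pi$. By (4) and (6), the maximum of $h_W$ over polarized states is $-d\rho_{\rm cut}$.

If the cluster graph is bipartite, one polarized state has $\cos(\psi_\ell-\psi_k)=-1$ for every adjacent pair. Then $h_W\le-d\rho_{\rm cut}$ everywhere, and the constant input $W$ suffices.

Now let $\mathcal U$ be free, and fix $\eta>0$. Number the clusters so that every $k\ge2$ is adjacent to some $\ell<k$. By (C1) and freeness, there is $U\in\mathcal U$ with the same intra-cluster blocks as $W$ and with
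$$
q_{\ell k}(U)=0,\qquad q_{k\ell}(U)=q_{k\ell}+\frac{d_\ell}{d_k}q_{\ell k}\qquad(\ell<k).
$$
Then $h_U=h_W$. Perturb the numbers $q_{k\ell}(U)$ for adjacent $\ell<k$, avoiding finitely many hyperplanes, so that $\|h_U-h_W\|_\infty\le\eta$ and
$$
\sum_{\ell<k}q_{k\ell}(U)\sigma_\ell\ne0\quad\text{for all }k\ge2\text{ and }\sigma\in\{-1,1\}^r.\tag{12}
$$

Every recurrent point of $\dot\psi=f_U(\psi)$ is polarized. Indeed, $\psi_1$ is constant. Suppose that along a recurrent orbit $\psi_1,\dots,\psi_{k-1}$ are constant and differ by multiples of $\pi$. Then $\chi=\psi_k-\psi_1$ obeys $\dot\chi=-c\sin\chi$, with $c\ne0$ by (12). Recurrence forces $\chi\equiv0$ or $\chi\equiv\pi$, which completes the induction.

By Poincaré recurrence, every invariant probability measure is concentrated on polarized states. Every weak limit of empirical measures of orbit segments with lengths tending to infinity is invariant. Therefore
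$$
\limsup_{T\to\infty}\frac1T\max_{\psi(0)}\int_0^Th_U(\psi(t))\,dt\le-d\rho_{\rm cut}+\eta.
$$

Apply $U$ for time $T$, and then $W+T(W-U)$ for time $1$. This input has mean $W$. The second piece contributes at most $\|h_W\|_\infty+T\eta$ to (4). Thus
$$
\max_\psi\log\det\Phi(T+1,\psi)\le(-d\rho_{\rm cut}+2\eta)T+o(T).
$$
Choose $\eta$ small and then $T$ large. ∎

### F. Proofs of Theorems 1 and 2

Achievability follows from Lemmas 3, 4, and 5. For the upper bounds, suppose a vibration achieves $\rho>0$. Lemma 1 gives
$$
\det\Phi(t,\psi)\le C^de^{-d\rho t}\quad\text{for all }t\ge 0\text{ and all }\psi.\tag{13}
$$

Suppose first that $\mathcal U$ is matched, with common effective size $\nu$. For $U\in\mathcal U$ and adjacent $k,\ell$, the matrix $U^{k\ell}+KW^{k\ell}$ is a channel when $K$ is large. By linearity,
$$
d_kq_{k\ell}(U)+d_\ell q_{\ell k}(U)=(\nu-1)\big(q_{k\ell}(U)+q_{\ell k}(U)\big).
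$$
It follows from (2) and (4) that $h_U=-\tau(U)+(\nu-1)\operatorname{div}f_U$. Let $J_t(\psi)$ be the Jacobian determinant of the time-$t$ map of (2). Then
$$
\det\Phi(t,\psi)=\exp\Big(-\int_0^t\tau(U(s))\,ds\Big)J_t(\psi)^{\nu-1}.
$$
That map is an orientation-preserving diffeomorphism of $\mathbb T^r$. So $J_t$ has mean one and equals one at some point. Since $V$ has zero mean, evaluating (13) at that point and letting $t\to\infty$ gives $d\rho\le\tau$. This proves Theorem 1.

Suppose now that the frequencies are equal. In the rotating frame, each state with $\psi_k\in\{0,\pi\}$ is an equilibrium of (2) for every input. With $\sigma_k=\cos\psi_k$, formula (4) gives
$$
\lim_{t\to\infty}\frac1t\log\det\Phi(t,\psi)=-\tau-\sum_{k\ne\ell}d_kq_{k\ell}\sigma_k\sigma_\ell.
$$
Together with (13), this yields $\rho\le\rho_{\rm cut}$ and proves Theorem 2. ∎

### G. Proof of Corollary 2

By Theorem 2, stabilization is impossible exactly when some sign vector makes the expression in (6) nonpositive. The problem is therefore in coNP.

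It is NP-complete to decide whether an unweighted graph $H$ has a cut with at least $K$ edges [13]. Let $H$ have $r\geq 2$ vertices and $N$ edges. We may assume that $H$ is connected, because joining two components by an edge increases the maximum cut by exactly one. We may also assume $K>N/2$, since otherwise such a cut always exists.

Replace each vertex by a two-node cluster with symmetric internal weight $(2K-N)/r$. Replace each edge by an undirected perfect matching with unit weights. Then $\tau=4K-2N$, and (6) becomes
$$
(n-r)\rho_{\rm cut}=4\big(K-\operatorname{maxcut}(H)\big).
$$
The network is stabilizable exactly when $H$ has no cut with at least $K$ edges. ∎
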